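# A Short Proof of the Bellman Optimality Equation for Non-Markovian Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Szepesvári's theorem that the Bellman Optimality Equation holds in monotone, contractive sequential decision problems when policies may depend on the whole history. The optimal cost is enclosed between the iterates of two operators, and a single estimate controls both. No fixed-point theorem or finite horizon optimality theorem is used, and the continuity assumption of the original is not needed. We also correct an accompanying inequality for non-contractive problems.

## 1 Introduction

A controller that learns chooses its actions in the light of everything it has observed. A robot, for instance, may turn left at a junction today because turning right proved costly yesterday. Its performance should therefore be measured against the smallest cost $v^*$ achievable by any policy, including those with memory. In a finite Markovian decision problem (MDP) with transition probabilities $p$, costs $c$ and discount factor $\gamma$, this benchmark solves the Bellman Optimality Equation

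$$v^*(x)=\min_a\,(\mathcal Qv^*)(x,a),\qquad (\mathcal Qf)(x,a)=\sum_y p(x,a,y)\big(c(x,a,y)+\gamma f(y)\big).$$

Other choices of $\mathcal Q$ describe worst-case and risk-sensitive criteria. The abstract theory of such operators goes back to Denardo [4] and Bertsekas [1]. Szepesvári [10, Theorem 2.28] proved the equation, and the convergence of value iteration, for history-dependent policies and any monotone, contractive, pointwise continuous $\mathcal Q$. His proof passes through a recursion for infinite horizon costs (the fundamental equation), a construction of uniformly $\varepsilon$-optimal policies, a finite horizon optimality theorem and Banach's fixed-point theorem.

The shortest earlier route that we know is Denardo's, presented in [3, Section 2.1] and, for MDPs with history-dependent policies, by Light [5]. It adapts to Szepesvári's setting and has two halves. The *existence* half uses completeness of the function space and Banach's theorem to produce fixed points of the optimal cost operator $T$ and of the operators of stationary policies. The *verification* half shows that no policy does better than the fixed point of $T$, and that a nearly greedy policy does almost as well. The recent general frameworks [7] and [9] assume, respectively, that suitable greedy policies exist and that the optimum is attained. Neither need be the case here.

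The point of this article is that the existence half can be deleted. Verification does not need a solution of $Tf=f$. Carried out at an arbitrary bounded $f$, it gives

$$\|v^*-f\|\le\frac{\|Tf-f\|}{1-\gamma}$$

directly from the definition of $v^*$. Substituting $f=T^kv_0$ then proves that value iteration converges to $v^*$, and the optimality equation follows.

The inequality itself is classical, usually as a consequence of the fixed-point theory [3, 4]. The lower bound by induction and the nearly greedy choice used below also come from that theory. For MDPs, Puterman [8, Section 6.2] compares sub- and supersolutions with $v^*$ before invoking Banach's theorem for existence. Palais [6] bases a proof of Banach's theorem on the residual $\|Tf-f\|$. Our contribution is the arrangement, in which one estimate gives existence, identification and convergence together.

Theorem 2.28 of [10] also has a first part, an inequality stated without contraction. Under the definitions printed there it is false (Example 2.8), because its proof treats a lower limit as a limit. We prove it when those limits exist, together with two versions that always hold. The second part, which contains the optimality equation, is proved in full.

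## 2 Results

**Notation.** For a set $Z$ we put $\mathcal R(Z)=[-\infty,\infty]^Z$ and $\|f\|=\sup_z|f(z)|$, and we write $\mathcal B(Z)$ for the functions with $\|f\|<\infty$. Inequalities, infima, and upper and lower limits of functions are understood pointwise.

**Sequential Decision Problems.** The model is that of [10].

DEFINITION 2.1 *A* sequential decision problem *(SDP) consists of non-empty sets $\mathcal X$ of states and $\mathcal A$ of actions, a terminal cost $\ell\in\mathcal B(\mathcal X)$, and an operator $\mathcal Q:\mathcal R(\mathcal X)\to\mathcal R(\mathcal X\times\mathcal A)$ which is* monotone*: $f\le u$ implies $\mathcal Qf\le\mathcal Qu$. We call $\mathcal Q$ a* contraction *with index $\gamma\in(0,1)$ if it maps bounded functions to bounded functions and $\|\mathcal Qf-\mathcal Qu\|\le\gamma\|f-u\|$ for all $f,u\in\mathcal B(\mathcal X)$.*

Monotonicity is a standing assumption in [10] as well.

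DEFINITION 2.2 *A* selector *is a map $\phi:\mathcal X\to\mathcal A$. The operators $T$ and $T_\phi$ act on $\mathcal R(\mathcal X)$ by*

$$(Tf)(x)=\inf_{a\in\mathcal A}(\mathcal Qf)(x,a),\qquad (T_\phi f)(x)=(\mathcal Qf)(x,\phi(x)).$$

If $\mathcal Q$ is a contraction, then $T$ and $T_\phi$ are contractions of $\mathcal B(\mathcal X)$ with the same index. To see this, take the infimum over $a$, or put $a=\phi(x)$, in $\mathcal Qf\le\mathcal Qu+\gamma\|f-u\|$, and then exchange $f$ and $u$.

DEFINITION 2.3 *A* policy *is a sequence $\pi=(\pi_0,\pi_1,\ldots)$ of maps $\pi_t:\mathcal X\times(\mathcal A\times\mathcal X)^t\to\mathcal A$. The arguments are the current state and the history, with its most recent entry first. The policy is* Markovian *if no $\pi_t$ depends on the history. It is* stationary *if, moreover, every $\pi_t$ is the same selector $\phi$, and it is then denoted by $\phi$. The* derived policy *$\pi^x$ is what remains of $\pi$ after a first decision in state $x$:*

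$$\pi^x_t(y,h)=\pi_{t+1}\big(y,(h,\pi_0(x),x)\big).$$

DEFINITION 2.4 *The cost of $n$ decisions under $\pi$ and the total cost of $\pi$ are given by*

$$v_{\pi,0}=\ell,\qquad v_{\pi,n+1}(x)=(\mathcal Qv_{\pi^x,n})(x,\pi_0(x)),\qquad v_\pi=\liminf_{n\to\infty}v_{\pi,n}.$$

These are Definitions 2.14 and 2.16 of [10], where $v_{\pi,n+1}$ is written $v_{\pi^n}$. The shift of the index affects no limit.

**Objectives.** The decision maker minimizes cost within a given class of policies.

DEFINITION 2.5 *Let $\Pi_g\supseteq\Pi_m\supseteq\Pi_s$ be the classes of all, of Markovian and of stationary policies. For $\Delta\in\{g,m,s\}$ the optimal costs are*

$$v_n^{*\Delta}=\inf_{\pi\in\Pi_\Delta}v_{\pi,n},\qquad v^{*\Delta}=\inf_{\pi\in\Pi_\Delta}v_\pi .$$

**Bounds on the Optimal Costs.** Histories and monotonicity enter the argument only through the next statement.

PROPOSITION 2.6 *Every policy $\pi$ satisfies $v_{\pi,n}\ge T^n\ell$, and every selector $\phi$ satisfies $v_{\phi,n}=T_\phi^n\ell$. Consequently, for all $\Delta$ and $\phi$,*

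$$T^n\ell\le v_n^{*\Delta}\le T_\phi^n\ell,\qquad \liminf_{n\to\infty}T^n\ell\le v^{*\Delta}\le\liminf_{n\to\infty}T_\phi^n\ell. \tag{1}$$

*Proof.* The first claim is trivial for $n=0$. If it holds at $n$ for all policies, then it holds for $\pi^x$, so

$$v_{\pi,n+1}(x)=(\mathcal Qv_{\pi^x,n})(x,\pi_0(x))\ge(\mathcal QT^n\ell)(x,\pi_0(x))\ge(T^{n+1}\ell)(x).$$

Since $\phi^x=\phi$, we have $v_{\phi,n+1}=T_\phi v_{\phi,n}$, which gives the second claim. Now (1) follows because $\phi\in\Pi_\Delta$. □

**The Bellman Optimality Equation.**

THEOREM 2.7 *(i) In every SDP,*

$$\liminf_{n\to\infty}T^n\ell\le v^{*g},\qquad \limsup_{n\to\infty}T^n\ell\le\inf_{\pi\in\Pi_g}\limsup_{n\to\infty}v_{\pi,n}.$$

*In particular, $\limsup_nT^n\ell\le v^{*g}$ if $v_{\pi,n}$ converges pointwise for every $\pi$, or if $T^n\ell$ converges pointwise.*

*(ii) If $\mathcal Q$ is a contraction, then $v^{*g}=v^{*m}=v^{*s}$. This function, denoted by $v^*$, is the unique bounded solution of*

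$$Tv^*=v^*.$$

*Moreover, $T^nv_0\to v^*$ and $v_n^{*\Delta}\to v^*$ uniformly, for every $v_0\in\mathcal B(\mathcal X)$ and every $\Delta$.*

*Proof.* (i) In $T^n\ell\le v_{\pi,n}$ take the lower or the upper limit in $n$, and then the infimum over $\pi$.

(ii) Let $f\in\mathcal B(\mathcal X)$ and $r>\|Tf-f\|/(1-\gamma)$. For each $x$, the infimum $(Tf)(x)$ lies in the open interval with centre $f(x)$ and radius $(1-\gamma)r$. Hence so does $(\mathcal Qf)(x,a)$ for some action $a$, which we call $\phi(x)$. For both $S=T$ and $S=T_\phi$, and for every bounded $u$, we thus have

$$\|Su-f\|\le\|Su-Sf\|+\|Sf-f\|\le\gamma\|u-f\|+(1-\gamma)r.$$

By induction,

$$\|S^n\ell-f\|\le r+\gamma^n\|\ell-f\|. \tag{2}$$

Apply (2) to both ends of each chain in (1), and let $r$ decrease to $\|Tf-f\|/(1-\gamma)$. This gives

$$\|v^{*\Delta}-f\|\le\frac{\|Tf-f\|}{1-\gamma},\qquad \|v_n^{*\Delta}-f\|\le\frac{\|Tf-f\|}{1-\gamma}+\gamma^n\|\ell-f\|. \tag{3}$$

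Put $f=T^kv_0$ in the first inequality. As $\|Tf-f\|\le\gamma^k\|Tv_0-v_0\|$, the function $v^{*\Delta}$ is bounded and is the uniform limit of $T^kv_0$. This limit $v^*$ does not depend on $\Delta$, and $Tv^*=\lim_kT^{k+1}v_0=v^*$ because $T$ is Lipschitz. If $v_0$ is any bounded fixed point, then $v_0=T^kv_0\to v^*$, which proves uniqueness. Finally, $f=v^*$ in the second inequality gives $\|v_n^{*\Delta}-v^*\|\le\gamma^n\|\ell-v^*\|\to0$. □

Theorem 2.28(i) of [10] asserts $\limsup_nT^n\ell\le v^{*g}$ whenever $\mathcal Q$ is *continuous*, meaning that it preserves pointwise limits of sequences. Its proof uses $v_\pi=\lim_nv_{\pi,n}$, a case covered by part (i) above. The next example shows that continuity cannot replace the existence of this limit.

EXAMPLE 2.8 Take $\mathcal X=\{0,1\}$, a single action $a$, $\ell(x)=x$ and $(\mathcal Qf)(x,a)=f(1-x)$. Then $\mathcal Q$ is monotone and continuous. There is only one policy $\pi$, and at either state $v_{\pi,n}=T^n\ell$ alternates between $0$ and $1$. Therefore $v^{*g}=0$, while $\limsup_nT^n\ell=1$.

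**Optimal Stationary Policies.** The same argument supplies good stationary policies and recovers [10, Theorem 2.30].

COROLLARY 2.9 *Let $\mathcal Q$ be a contraction. For every $\varepsilon>0$ some stationary policy $\phi$ satisfies $v_\phi\le v^*+\varepsilon$. A stationary policy $\phi$ satisfies $v_\phi=v^*$ if and only if it is greedy, that is, $T_\phi v^*=Tv^*$.*

*Proof.* For the first claim use (2) with $f=v^*$, $r=\varepsilon$ and $S=T_\phi$. For the second, apply Theorem 2.7(ii) to the one-action SDP with operator $T_\phi$. It shows that $v_\phi$ is the only bounded fixed point of $T_\phi$. Hence $v_\phi=v^*$ exactly when $T_\phi v^*=v^*$, and $v^*=Tv^*$. □

**Final Remarks.** The complete proof of the main theorem consists of the observation after Definition 2.2, Proposition 2.6 and the proof of Theorem 2.7. Of the four tools of [10] listed in the introduction, none remains. Compared with Denardo's route, we omit the completeness of $\mathcal B(\mathcal X)$ and both applications of Banach's theorem. The Cauchy sequence argument behind that theorem is not repeated either, since the definition of $v^{*\Delta}$ already provides the limit.

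For additive costs, the textbook truncation argument [2, Chapter 1] also avoids fixed-point theorems. It relies instead on the finite horizon optimality theorem and on a tail estimate for the cost of every policy. We need neither of these. In fact, the proof of Theorem 2.7(ii) never uses convergence of $v_{\pi,n}$, even for stationary $\pi$.

Dropping continuity enlarges the class of problems covered by [10]. On $\mathcal X=\mathbb N$, the worst-case operator $(\mathcal Qf)(x,a)=\gamma\sup_yf(y)$ is a monotone contraction. It is not continuous: the indicator functions of the sets $\{k\}$ tend pointwise to $0$, while their images all equal $\gamma$. The proof is also unchanged if each state has its own non-empty set of admissible actions.
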